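# Fixed-domain reconstruction of space-time Gaussian and Brown–Resnick random fields from a single map of block maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial extremes are usually recorded as maps of block maxima, which keep at each site only the largest value over a period of time. We ask how much of the underlying space-time field survives in one such map, observed on a bounded domain of $\mathbf R^d$. The field is Gaussian, separable and analytic in time, and its spatial variogram behaves like $|x|^\alpha$ at the origin. We find an all-or-nothing transition. In the plane, if $\alpha<1$, the map determines the temporal correlation function and the complete time series at any given site whose maximum falls inside the block, up to a shift and a reversal of time. When time is periodic, it determines the whole space-time field. If $\alpha\ge1$, then, given that all maxima are unique, interior and nondegenerate, the law of the map is equivalent to a Gaussian law that does not depend on the temporal correlation. In dimension $d$, reconstruction holds if and only if $\alpha\le d/2$ and $(d,\alpha)\ne(2,1)$. With periodic time, the same condition decides whether the block maxima of a space-time Brown–Resnick field can be told from a spatial Brown–Resnick field.

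*AMS (2020):* 60G30, 60G60, 60G70, 62M30.

## 1 Introduction

A map of annual maxima retains one number per site from a field that evolves in space and time. The dates of the maxima are discarded, together with everything that happened on other dates. We show that whether this information is really lost depends on the spatial roughness of the field. We first recall what is known about the information carried by one realization of a Gaussian, a non-Gaussian or a max-stable field.

### 1.1 Microergodicity for Gaussian random fields

Suppose that one realization is observed at increasingly dense sites of a bounded domain. A parameter can then be estimated consistently only if it is microergodic, that is, if distinct values give orthogonal laws (Stein (1999)). For Gaussian fields the Feldman–Hájek theorem decides this question. In the Matérn model, variance and range cannot be separated when $d\le3$ (Zhang (2004)). They can be separated when $d\ge5$ (Anderes (2010)) and when $d=4$ (Bolin and Kirchner (2023), Pillai (2026)). Anderes reads the additional parameter from the second term in the expansion of a squared increment sum, and we start in the same way.

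### 1.2 Non-Gaussian random fields on a fixed domain

Much less is known without Gaussianity. Chan and Wood (2004) estimated the roughness of a smooth function of one Gaussian field. Bevilacqua and Araya (2026) studied the optimality of kriging for transformations of finitely many latent Gaussian fields, without requiring these to be recoverable. In dimension one, the Hurst index $1/4$ is critical for weighted quadratic variations (Nourdin et al. (2010)), and a gap of $1/4$ is critical for the equivalence of mixed fractional Brownian motion to Brownian motion (Cheridito (2001)). Our threshold has a similar origin.

### 1.3 Max-stable random fields and their hidden components

The Brown–Resnick fields of Kabluchko et al. (2009) are standard models for block maxima; see Davis et al. (2013) for space-time versions. Such a field is the maximum of countably many unobserved storms, whose regions of dominance form a tessellation (Dombry and Kabluchko (2018)).

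Robert (2020) for $d=1$, and Chenavier and Robert (2022, 2025a, 2025b) for $d=2$ and $\alpha<1$, found that the squared increment sums of these fields are biased by the local times of the ties between storms. Chenavier and Robert regard this bias as an obstacle to inference, because the storms are not observed. They also note that most applications find $\alpha<1$. Their theorem shows, however, that a maximum keeps a trace of its hidden components. This raises the question of how much can be recovered.

### 1.4 Contributions of the paper

We answer this question for maxima over continuous time, for all $d\geq1$ and $\alpha\in(0,2)$. Call the pair $(d,\alpha)$

- **opaque** if $\alpha>d/2$ or $(d,\alpha)=(2,1)$;
- **transparent** otherwise.

We begin with smooth functions of a Hilbert-valued Gaussian field whose gradient has unit length. A maximum over time is such a function. In the transparent case, increment sums reveal the curvature of the function (Theorem 1). In the opaque case, the resulting field is equivalent in law to a Gaussian field (Theorem 2). For a maximum, the curvature is the reciprocal of the sharpness of the peak, and a recursion then yields every time derivative at the peak. This gives the all-or-nothing theorem for Gaussian block maxima (Theorem 3) and its max-stable version (Theorem 4). We know of no earlier reconstruction result of this kind.

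The value $\alpha=1$, which includes the exponential covariance, is exceptional. The first non-Gaussian correction is proportional to $|x|^{2\alpha}$, which is then a polynomial and cannot be detected. For $d\ge3$ a cubic statistic takes over. For $d=2$ we prove that no statistic does.

Two ideas are borrowed. Comparing a law with a Gaussian law through a martingale embedding follows Eldan et al. (2020). Reading hidden states from quadratic covariations is familiar in nonlinear filtering (e.g. Crisan et al. (2009)).

Section 2 presents the random fields and Section 3 the increment sums. Section 4 states the results. All proofs are in the Supplementary Material that follows it.

## 2 The random fields

### 2.1 The spatial covariance

Let $\mathbf C\subset\mathbf R^d$ be a closed cube, $\alpha\in(0,2)$ and $H=\alpha/2$. We consider covariances $K>0$ of the form

$$K(x,y)=K_*(x,y)+\int_0^1k_s(x-y)\,ds,\qquad k_s(z)=w(s)s^{\alpha-1}e^{-|z|^2/2s^2}.$$

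Here $K_*$ is a $C^\infty$ covariance on $\mathbf R^d$, and $w$ is continuous and positive on $[0,1]$ with $w(s)=w(0)+O(s^2)$. Let $W$ be a centered Gaussian field with covariance $K$, and let $\mu$ be its law on the space $\mathcal C(\mathbf C)$ of continuous functions. Its semi-variogram is equivalent to $\sigma^2|x-y|^\alpha/2$ at small distances, where

$$\sigma^2=2w(0)\int_0^\infty(1-e^{-1/2s^2})s^{\alpha-1}ds .$$

The Matérn covariance with smoothness $H$ corresponds to $w(s)\propto e^{-cs^2}$. The exact fractional semi-variogram $\sigma^2|x-y|^\alpha/2$ corresponds to constant $w$. In that case $K_*$ is a large constant plus the covariance of a field with semi-variogram $\int_1^\infty(k_s(0)-k_s(x-y))ds$.

### 2.2 Block maxima of a space-time Gaussian field

Let $G$ be a centered Gaussian field with covariance $K(x,y)\rho(t-t')$. The correlation function $\rho$ is real analytic, and we choose the unit of time so that $\rho''(0)=-1$. The block $\mathbf T$ is of one of two types.

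- *Interval case:* $\mathbf T=[0,T]$, and $\rho$ has a spectral density.
- *Periodic case:* $\mathbf T=\mathbf R/T\mathbf Z$, and $\rho$ is $T$-periodic with all Fourier coefficients positive.

The map of block maxima is

$$M(x)=\max_{t\in\mathbf T}G(x,t),\qquad x\in\mathbf C .$$

A function $p$ on $\mathbf T$ is *regular* if it has a unique maximizer $\tau$, which is not an endpoint, and $p''(\tau)<0$.

Fix $x$. By Fourier transformation, every nonzero distribution supported in $\mathbf T$ has positive variance when applied to $G(x,\cdot)$. In particular all increments have positive variance, so the maximizer $\tau_x$ is almost surely (a.s.) unique (Kim and Pollard (1990), Lemma 2.6). Also, the smooth planar curves $(\partial_tG,\partial_t^2G)$ and $(\partial_tG,\partial_t^3G)$ have bounded marginal densities, so they a.s. avoid the origin (Bulinskaya's lemma; see Azaïs and Wschebor (2009)). Hence $G(x,\cdot)$ is a.s. regular unless $\tau_x$ is an endpoint, and the sign $\varepsilon_x$ of $\partial_t^3G(x,\tau_x)$ is then well defined.

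### 2.3 Block maxima of a space-time Brown–Resnick field

Let $(U_i)$ be a Poisson process on $(0,\infty)$ with intensity $u^{-2}du$. Independently, let $(G_i)$ be independent copies of $G$, with block maxima $M_i$. Then

$$\eta(x,t)=\bigvee_iU_i\exp\big(G_i(x,t)-K(x,x)/2\big)$$

is a space-time Brown–Resnick field. Its slice $\eta^0=\eta(\cdot,0)$ is the spatial Brown–Resnick field generated by $W$. For the fractional variogram, this is the field of Chenavier and Robert (2022). The block maxima of $\eta$, standardized to unit Fréchet margins, form the max-stable field

$$\eta^*(x)=\bigvee_iU_ie^{M_i(x)-b(x)},\qquad b(x)=\log\mathbb Ee^{M(x)} .$$

The function $b$ is smooth, being a smooth function of $K(x,x)$.

## 3 The increment sums

Put $m=3d+24$. A *filter* is a finitely supported function $\nu$ on $\mathbf Z^d$ that annihilates the polynomials of degree less than $m$. Write $\nu^hf(x)=\sum_z\nu(z)f(x+hz)$. For a closed cube $\mathbf B\subset\mathbf C$ and $q\in\{2,3\}$, let

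$$S_h(f_1,\dots,f_q)=h^d\sum_x\prod_{i=1}^q\nu_i^hf_i(x).$$

The sum runs over the $N_h$ points $x\in\mathbf B\cap h\mathbf Z^d$ for which all sites involved lie in $\mathbf B$. For $q=2$, both filters are the $m$-th difference $\nu$ along the first axis. Define

$$\kappa_1=-\frac{\sigma^2}2\sum\nu(y)\nu(z)|y-z|^\alpha,\qquad \kappa_2=\frac{\sigma^4}8\sum\nu(y)\nu(z)|y-z|^{2\alpha},$$

$$\kappa_3=-\frac{\sigma^6}8\sum\nu_1(x)\nu_2(y)\nu_3(z)\,|x-y|\,|y-z|\,|z-x| .$$

**Proposition 1.** *We have $\kappa_1>0$, and $\kappa_2\ne0$ if and only if $\alpha\ne1$. If $d\ge2$, there are filters $\nu_1,\nu_2,\nu_3$ for which $\kappa_3\ne0$.*

We fix such filters for $q=3$. In the borderline cases one has to average over meshes, so we put

$$\operatorname{Lim}a_h=\lim_{n\to\infty}\frac1n\sum_{j=1}^na_{h_j},\qquad h_j=2^{-j!}.$$

## 4 Main results

We treat general functions of a Gaussian field first, then Gaussian block maxima, and finally the Brown–Resnick field.

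### 4.1 Definitions and notations

Let $E$ be a separable Hilbert space and $\Sigma$ an injective trace-class covariance operator on $E$. Let $X$ be an $E$-valued Gaussian field on $\mathbf C$ with a $C^\infty$ mean and covariance $K(x,y)\Sigma$.

A function on an open set $O\subset E$ is *smooth* if it has sufficiently many continuous Fréchet derivatives. The number required depends only on $d$. Write $D=\Sigma^{1/2}\nabla$ and

$$[F,F']=DF\cdot DF' .$$

We call $F$ *eikonal* if it is smooth and $[F,F]=1$. We then put $u=DF$ and $A=D^2F$, a symmetric trace-class operator. Differentiating $|u|^2=1$ twice gives $Au=0$ and $(D^3F)u=-A^2$. Hence

$$Au=0,\qquad[F,\operatorname{tr}A^j]=-j\operatorname{tr}A^{j+1}.\tag{1}$$

A field $Z$ *determines* an object $Y$ on an event if $Y=\Phi(Z)$ a.s. on that event, for a measurable map $\Phi$. All maps constructed below depend on the model only through $(d,\alpha,\sigma)$.

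### 4.2 Increment sums in the transparent case

**Proposition 2.** *Let $F,F'$ be smooth on $O$. For any $(d,\alpha)$, a.s. on $\{X(\mathbf B)\subset O\}$, as $h=2^{-j}\to0$,*

$$h^{-\alpha}S_h(F(X),F'(X))\to\kappa_1\int_{\mathbf B}[F,F'](X(x))\,dx .$$

Letting $\mathbf B$ range over rational cubes shows that $F(X)$ and $F'(X)$ determine the continuous field $[F,F'](X)$. For a single eikonal function this gives nothing, since $[F,F]=1$. The information lies in a later term.

**Theorem 1.** *Let $F$ be eikonal on $O$ and $Z=F(X)$. The following hold a.s. on $\{X(\mathbf B)\subset O\}$.*

*(a) If $\alpha\le d/2$, then*

$$\operatorname{Lim}h^{-2\alpha}\big(S_h(Z,Z)-\kappa_1N_hh^{d+\alpha}\big)=\kappa_2\int_{\mathbf B}\operatorname{tr}A^2(X(x))\,dx .$$

*(b) If $\alpha=1$ and $d\ge3$, then*

$$\operatorname{Lim}h^{-3}S_h(Z,Z,Z)=\kappa_3\int_{\mathbf B}\operatorname{tr}A^3(X(x))\,dx .$$

*Consequently, in the transparent case, $Z|_{\mathbf B}$ determines $\operatorname{tr}A^4(X)|_{\mathbf B}$ on this event.*

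These curvature integrals play the role that the local times play for a maximum over a discrete family.

### 4.3 Equivalence with a Gaussian field in the opaque case

**Theorem 2.** *Let $(d,\alpha)$ be opaque, let $F$ be eikonal on $O$, and let $\mathcal U\subset\mathcal C(\mathbf C,O)$ be open. Then $F(\mathcal U)=\{F\circ f:f\in\mathcal U\}$ is open, and the measures*

$$\mathbb P[F(X)\in\cdot\,,\ X\in\mathcal U]\qquad\text{and}\qquad\mu(\,\cdot\cap F(\mathcal U))$$

*are mutually absolutely continuous.*

Since $X$ has full support, these results characterize the smooth functions $F$ on a connected set $O$ for which $\mathbb P[F(X)\in\cdot\,,X(\mathbf C)\subset O]\ll\mu$. They are the eikonal functions in the opaque case, and the affine eikonal functions in the transparent case.

### 4.4 Reconstruction of a Gaussian field from its block maxima

Let $\mathcal R$ be the event that $G(x,\cdot)$ is regular for every $x\in\mathbf C$.

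**Theorem 3.** *(a) Let $(d,\alpha)$ be transparent and fix $x\in\mathbf C$. On the event that $G(x,\cdot)$ is regular, the restriction of $M$ to any neighbourhood of $x$ determines the function $\rho$ and the path*

$$\big(G(x,\tau_x+\varepsilon_xt)\big)_{t\in\mathbf R}.$$

*In the periodic case, $M$ a.s. determines the whole field*

$$\big(G(y,\tau_x+\varepsilon_xt)\big)_{y\in\mathbf C,\ t\in\mathbf T}.$$

*(b) Let $(d,\alpha)$ be opaque. Then $\mathbb P[\mathcal R]>0$, and the law of $M$ given $\mathcal R$ is equivalent to $\mu$, whatever $\rho$ and $\mathbf T$ are. Moreover, a.s. on $\mathcal R$, the conditional law of $G$ given $M$ charges every uniform neighbourhood of every $g\in\mathcal C(\mathbf C,C^\infty(\mathbf T))$ that is regular at all sites and has block maxima $M$.*

In the periodic case, $M$ is invariant under shifts and reversals of time, so (a) recovers everything that could be recovered. In (b), on the contrary, no regular field with the observed maxima is ruled out. The event $\mathcal R$ is typical at small scales: in the periodic case its probability tends to one as $\mathbf C$ shrinks to a point.

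Analyticity is used in (a) only to sum Taylor series. If $\rho$ is merely $C^\infty$, the proof still recovers all its spectral moments and all time derivatives at the peak, up to the reversal.

### 4.5 Microergodicity for the Brown–Resnick field

Fix $K$. Let $P_\rho$ be the law of $\eta^*$ in the periodic case, and let $P_0$ be the law of $\eta^0$.

**Theorem 4.** *(a) If $(d,\alpha)$ is transparent, the laws $P_0$ and $P_\rho$, as $\rho$ varies, are pairwise orthogonal. The field $\eta^*$ a.s. determines $\rho$. At any given site it determines the time profile of the storm responsible for the maximum, up to shift and reversal. For any two given sites it determines whether the same storm is responsible.*

*(b) If $(d,\alpha)$ is opaque, no two of these laws are orthogonal.*

Thus, in the plane, the temporal correlation (up to the unit of time) is microergodic exactly when $\alpha<1$. For $\alpha\ge1$, no test based on one map can consistently separate block maxima from the spatial Brown–Resnick model.

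The reconstruction iterates limits, and we obtain no rate for finitely many sites. We also leave open the cases of nonseparable covariances and of paths that are rough in time, and the information carried in the opaque case by sites where two peaks tie.

---

# Supplementary Material

We write $\partial^j$ for any spatial derivative of order $j$. Constants $c,C>0$ may change from line to line and never depend on the scales $h,r,s$. The standard facts on Gaussian measures that we use are in Bogachev (1998).

## S1 Preliminaries

**Decomposition in scales.** For $0<r\le1$ put

$$R_r=\int_0^rk_s\,ds,\qquad v_r=R_r(0)\asymp r^\alpha,\qquad\gamma_r=v_r-R_r .$$

Then $\gamma_r(z)\le C|z|^\alpha$, and

$$\gamma_r(z)=\frac{\sigma^2}2|z|^\alpha+e_r(z),\qquad e_r(z)=\int_0^\infty(1-e^{-|z|^2/2s^2})\big(w(s)1_{s\le r}-w(0)\big)s^{\alpha-1}ds.\tag{2}$$

Since $|\partial^j(1-e^{-|z|^2/2s^2})|\le C|z|^{2-j}s^{-2}$, we have

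$$|\partial^je_r(z)|\le Cr^{\alpha-2}|z|^{2-j},\qquad j\ge0,\ z\neq0 .\tag{3}$$

We realize $X$ as the endpoint $X_0$ of a process $(X_r)$ in which $r$ decreases from $1$ to $0$. The initial field $X_1$ is smooth, with the mean of $X$ and covariance $K_*\Sigma$. The increments are independent, centered and Gaussian, and $X_s-X_r$ has covariance $(R_r-R_s)\Sigma$ for $s<r$. Let $\mathcal F_r=\sigma(X_s:s\ge r)$, and define $(W_r)$ in the same way.

Gaussian moment bounds give, for $j\ge1$ and all $\lambda<\infty$,

$$\|\partial^jX_r(x)\|_{L^\lambda}\le Cr^{H-j},\qquad\|X(x)-X_r(x)\|_{L^\lambda}\le Cr^H.\tag{4}$$

For every $\beta<H$ it follows that, a.s. as $r\to0$,

$$\|\partial^jX_r\|_\infty=o(r^{\beta-j}),\qquad\|X-X_r\|_\infty=o(r^\beta).\tag{5}$$

To see this, use the Sobolev inequality $\|g\|_\infty\le Cr^{-d/\lambda}(\|g\|_{L^\lambda(\mathbf C)}+r\|\partial g\|_{L^\lambda(\mathbf C)})$ with $\lambda$ large. Then apply Doob's inequality on each dyadic interval of scales and the Borel–Cantelli lemma.

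For $0<r<1$, the law of $X_r$ has full support in each $C^j(\mathbf C,E)$. Indeed $\Sigma$ is injective, and $R_1-R_r$ has a positive spectral density.

**Localization.** Every compact subset of $O$ has a neighbourhood on which $F$ agrees with a function that is bounded on $E$ together with its derivatives. It suffices to multiply $F$ by a cutoff built from finitely many small balls. Since $\mathcal C(\mathbf C,O)$ is separable, countably many such neighbourhoods suffice for all paths. We therefore assume that our functions are defined on $E$ and bounded with their derivatives, the eikonal equation being required only on $O$.

## S2 Proof of Proposition 1

Regard $\nu$ as a filter on $\mathbf Z$. For $0<a<2m$,

$$\sum\nu(y)\nu(z)|y-z|^a=-\frac2\pi\Gamma(a+1)\sin\frac{\pi a}2\int_0^\infty|\hat\nu(\omega)|^2\omega^{-1-a}d\omega .$$

This is the usual spectral formula for $a<2$, and it extends by analyticity in $a$. Taking $a=\alpha$ and $a=2\alpha$ gives the first two claims.

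Let $d\ge2$. The sequence $1/(n^2+1)$ is not polynomial. Hence some translate $\nu'$ of $\nu$, supported on the line $\{(n,1,0,\dots,0)\}$, satisfies

$$\Pi:=\sum_z\nu'(z)\,zz^\top/|z|^2\ne0 .$$

Choose a lattice line parallel to the first axis, avoiding $0$, on which $y^\top\Pi y$ does not vanish identically. The function $\phi(y)=|y|\,y^\top\Pi y$ is not polynomial on that line. So there are translates $\nu_1,\nu_2$ of $\nu$ with $\sum\nu_1(x)\nu_2(y)\phi(x-y)\ne0$.

Let $\nu_3$ be the image of $\nu'$ under $z\mapsto nz$. In the identity

$$2|x-nz||y-nz|=|x-nz|^2+|y-nz|^2-\big(|x-nz|-|y-nz|\big)^2,$$

the first two terms are annihilated by $\nu'$. The last square tends to $((x-y)\cdot z)^2/|z|^2$ as $n\to\infty$. The sum defining $\kappa_3$ therefore tends to $-\frac12\sum\nu_1(x)\nu_2(y)\phi(x-y)\ne0$. ∎

## S3 Proofs of Proposition 2 and Theorem 1

Put $r=h^{1-\vartheta}$ with $\vartheta=\alpha/(4\alpha+d)$. For $q\le3$, the choice of $m$ and $\vartheta$ gives

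$$(h/r)^m=o(h^{3\alpha}),\qquad r^{(q+1)\alpha+d}\le h^{q\alpha+d}.\tag{6}$$

Let $S_h=S_h(F_1(X),\dots,F_q(X))$, where the $F_i$ are smooth and localized as in S1.

### S3.1 Fluctuations

**Lemma 1.** $\ \mathbb E\big(S_h-\mathbb E[S_h|\mathcal F_r]\big)^2\le Ch^{q\alpha+d}$.

*Proof.* Let $f=X_r$ and $\zeta=X-X_r$. Write

$$\nu_i^h[F_i(X)](x)=L_i(x)+L_i'(x),\qquad L_i(x)=\nabla F_i(f(x))\cdot\nu_i^h\zeta(x),$$

and put $S'_h=h^d\sum_x\prod_iL_i(x)$.

Given $\mathcal F_r$, the $L_i$ are centered and jointly Gaussian. The bounds $\gamma_r(z)\le C|z|^\alpha$ and $|\partial^{2m}R_r(z)|\le C|z|^{\alpha-2m}$ give

$$|\operatorname{Cov}(L_i(x),L_j(y)|\mathcal F_r)|\le Ch^\alpha(1+|x-y|/h)^{\alpha-2m}.$$

Wick's formula then yields $\operatorname{Var}(S'_h|\mathcal F_r)\le Ch^{q\alpha+d}$.

The following orders hold in every $L^\lambda$, by (4). The term $\nu_i^h[F_i(f)]$ is $O((h/r)^m)$, and both $\zeta$ and $f(x+hz)-f(x)$ are $O(r^H)$. By Taylor's formula, $L'_i$ is $O(r^{2H})$ and its derivative with respect to each value $\zeta(y)$ is $O(r^H)$. Also, $L_i$ is $O(r^H)$ and has bounded derivatives. So the derivative of $S_h-S_h'$ with respect to $\zeta(y)$ is $O(h^dr^{qH})$. The Gaussian Poincaré inequality gives

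$$\mathbb E\operatorname{Var}(S_h-S'_h|\mathcal F_r)\le Ch^{2d}r^{q\alpha}\sum_{y,y'\in\mathbf B\cap h\mathbf Z^d}R_r(y-y')\le Cr^{(q+1)\alpha+d}.$$

We conclude by (6). ∎

If $a<(q\alpha+d)/2$, the Borel–Cantelli lemma shows that $h^{-a}(S_h-\mathbb E[S_h|\mathcal F_r])\to0$ a.s. along dyadic $h$.

If $a=(q\alpha+d)/2$, the same holds in the sense of $\operatorname{Lim}$. Indeed, with $r_j=h_j^{1-\vartheta}$, the variables

$$h_j^{-a}\big(\mathbb E[S_{h_j}|\mathcal F_{r_{j+1}}]-\mathbb E[S_{h_j}|\mathcal F_{r_j}]\big)$$

are martingale differences bounded in $L^2$, so their averages tend to zero a.s. The remaining terms $h_j^{-a}(S_{h_j}-\mathbb E[S_{h_j}|\mathcal F_{r_{j+1}}])$ have $L^2$ norms at most $Ch_j^{-a}r_{j+1}^H$, which are summable.

We need the cases $(q,a)=(2,\alpha)$, $(2,2\alpha)$ and $(3,3)$. Under the respective hypotheses, each satisfies $a\le(q\alpha+d)/2$. It remains to compute $\mathbb E[S_h|\mathcal F_r]$.

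### S3.2 Conditional means

Let $x_1,\dots,x_q$ lie within $O(h)$ of $x$. Put $p_i=X_r(x_i)$ and $\gamma_{ij}=\gamma_r(x_i-x_j)$. By (2), (3) and (5) with $\beta$ close to $H$, we have, uniformly in $x$,

$$\gamma_{ij}=\tfrac12\sigma^2|x_i-x_j|^\alpha+o(h^\alpha),\qquad|p_i-p_j|=O(hr^{\beta-1})=o(h^H).\tag{7}$$

The vector $(\zeta(x_i))_i$ has covariance $(v_r-\gamma_{ij})\Sigma$. Interpolate along the covariances $(v_r-t\gamma_{ij})\Sigma$, $0\le t\le1$, and expand at $t=0$ by Gaussian integration by parts. With $\xi\sim N(0,v_r\Sigma)$, and $D_i$ acting on $p_i$, this gives

$$\mathbb E\Big[\prod_iF_i(X(x_i))\Big|\mathcal F_r\Big]=\sum_{n=0}^q\frac1{n!}\,\mathbb E_\xi\Big(-\sum_{i<j}\gamma_{ij}D_i\cdot D_j\Big)^n\prod_iF_i(p_i+\xi)+O(h^{(q+1)\alpha}).$$

We expand the powers and apply the filter $\nu_i$ in each variable $x_i$.

If an index $i$ occurs in no factor $\gamma$ of a monomial, that term depends on $x_i$ only through $F_i(X_r(x_i)+\xi)$. By (5) and (6), the filter reduces it to $O((h/r)^m)=o(h^{3\alpha})$. We discard all such terms.

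*Proposition 2.* By (7), the term $n=1$ contributes $\kappa_1h^\alpha([F,F'](X(x))+o(1))$. The rest is $O(h^{2\alpha})$. Summing over $x$ proves the proposition.

From now on $F_i=F$ is eikonal. Write $u_i,A_i$ for the values of $u,A$ at $p_i+\xi$. On $\{X(\mathbf B)\subset O\}$, these points lie in $O$ outside a set of $\xi$ whose probability is smaller than any power of $h$.

*Theorem 1(a).* By (7), $u_1\cdot u_2=1-\frac12|u_1-u_2|^2=1+o(h^\alpha)$. The surviving terms are thus

$$-\gamma_{12}+\tfrac12\gamma_{12}^2\operatorname{tr}A^2(X(x))+o(h^{2\alpha}).$$

The two filters turn $1-e^{-|x_1-x_2|^2/2s^2}$ into $O(\min(1,(h/s)^{2m}))$. By (2), they turn $e_r$ into $O(h^{\alpha+2}+(h/r)^{2m})=o(h^{2\alpha})$. We are left with

$$\kappa_1h^\alpha+\kappa_2h^{2\alpha}\operatorname{tr}A^2(X(x))+o(h^{2\alpha}),$$

which proves (a).

*Theorem 1(b).* Up to permutations, three monomials survive.

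- The monomial $\gamma_{12}\gamma_{13}$ has coefficient $u_2\cdot A_1u_3$. By (1) and (7), this equals $(u_2-u_1)\cdot A_1(u_3-u_1)=o(h)$. So the term is $o(h^3)$.
- The term in $\gamma_{12}^2\gamma_{13}$ equals $c(x)|x_1-x_2|^2|x_1-x_3|+o(h^3)$. Its main part is a polynomial in $x_2$ and is annihilated.
- The last term is $-\gamma_{12}\gamma_{13}\gamma_{23}\operatorname{tr}(A_1A_2A_3)$. It contributes $\kappa_3h^3\operatorname{tr}A^3(X(x))+o(h^3)$.

This proves (b).

In the transparent case, Proposition 1 shows that (a) or (b), applied to rational subcubes, determines $\operatorname{tr}A^2(X)$ or $\operatorname{tr}A^3(X)$. Proposition 2 and (1) then give $\operatorname{tr}A^4(X)$. ∎

## S4 Proof of Theorem 2

We show that, given $\mathcal F_r$, the field $F(X)$ is close in total variation to a Gaussian field. Call $(d,\alpha)=(2,1)$ the *critical case*. Fix $\beta<H$, with $\beta>d/4$ if $\alpha>d/2$ and $\beta>1/4$ in the critical case. Put $n_0=\lceil d+\alpha\rceil$, so that $n_0=3$ in the critical case.

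### S4.1 Norms of kernels

Let $\mathcal H_r$ be the reproducing kernel Hilbert space of $R_r$ on $\mathbf C$, and let $\|\cdot\|_r$ be the norm of any of its Hilbert tensor powers. The Fourier transform of $R_r$ is

$$(2\pi)^{d/2}\int_0^rw(s)s^{d+\alpha-1}e^{-s^2|\omega|^2/2}ds\asymp r^{d+\alpha}(1+r|\omega|)^{-d-\alpha}.$$

So $\mathcal H_r$ is a rescaled Sobolev space of order $(d+\alpha)/2$. Sobolev extension gives, for $q=1,2$,

$$\|B\|_r\le Cr^{-q(d+\alpha)/2}\sum_{j\le n_0}r^j\|\partial^jB\|_{L^2(\mathbf C^q)}.\tag{8}$$

For a function $B$ on $\mathbf C^q$, $2\le q\le4$, write $B=\mathcal O_r(a)$ if

$$r^j|\partial^jB|\le Ca\exp\big(-\operatorname{diam}\{x_1,\dots,x_q\}/r\big)$$

for all weak derivatives of order at most $n_0$ in $(x_1,x_2)$ and at most $n_0$ in the other variables. Taking tensor products of the embeddings (8) and integrating, we obtain

$$B=\mathcal O_r(a)\quad\Longrightarrow\quad\|B\|_r\le Ca\,r^{-(q\alpha+d)/2}.\tag{9}$$

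For factors without decay, write $g\preceq a$ if $r^j|\partial^jg|\le Ca(1+\operatorname{diam}/r)^C$ for $j\le2n_0$. Such bounds multiply under products.

Call $f:\mathbf C\to O$ *$r$-tame* if $\|\partial^jf\|_\infty\le2r^{\beta-j}$ for $1\le j\le2n_0$. Put $p_i=f(x_i)$, $u_i=u(p_i)$ and $A_i=A(p_i)$. If $\Phi$ is bounded with its derivatives, the chain rule gives

$$\Phi(p_1)\preceq1,\qquad\Phi(p_1)-\Phi(p_2)\preceq r^\beta.\tag{10}$$

With $\Delta=D\cdot D$, define

$$\Gamma=u_1\cdot u_2-1,\qquad J=D_1\cdot D_2\Gamma=\operatorname{tr}A_1A_2,\qquad\Lambda=\tfrac12(\Delta_1+\Delta_2)\Gamma+J .$$

On $O\times O$ the eikonal equation gives

$$\Gamma=-\tfrac12|u_1-u_2|^2,\qquad\Lambda=-\tfrac12\operatorname{tr}(A_1-A_2)^2-\tfrac12(u_1-u_2)\cdot(\Delta u_1-\Delta u_2).$$

Hence $\Gamma\preceq r^{2\beta}$ and $\Lambda\preceq r^{2\beta}$ along an $r$-tame function.

Let $F_r(p)=\mathbb EF(p+\xi)$ with $\xi\sim N(0,v_r\Sigma)$, and let $\Gamma_r=DF_r(p_1)\cdot DF_r(p_2)-1$. Expanding the heat semigroup in both variables gives

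$$\Gamma_r=\Gamma+v_r(\Lambda-J)+O(v_r^2),\tag{11}$$

where the bound on the remainder also holds for its derivatives. In particular $\Gamma_r\preceq r^{2\beta}$.

### S4.2 The approximating Gaussian law

If $\alpha>d/2$, put $\Theta_r=0$. In the critical case, put

$$\Theta_r=R_r\Gamma+Q_rJ,\qquad Q_r=\tfrac12R_r^2-v_rR_r=\tfrac12(\gamma_r^2-v_r^2),$$

where $R_r$ and $Q_r$ are evaluated at $z=x_1-x_2$.

**Lemma 2.** *In the critical case:*

*(a) $Q_r=\mathcal O_r(r^2)$.*

*(b) If $g\preceq a$ is symmetric in $(x_1,x_2)$ and vanishes for $x_1=x_2$, then $R_rg=\mathcal O_r(ra)$.*

*(c) For small $r$ and every $r$-tame $f$, $R_r+\Theta_r\ge cR_r$ in the sense of covariances.*

*Proof.* For $|z|\ge r$ we have $r^j|\partial^jR_r(z)|\le Cre^{-|z|^2/8r^2}$. This gives (a) and (b) in that region, with Gaussian decay. Now let $0<|z|\le r$ and $j\le3$.

(a) By (2), $\gamma_r^2=\frac14\sigma^4|z|^2+\sigma^2|z|e_r+e_r^2$. The first term is a polynomial; this is where $\alpha=1$ is essential. By (3), the $j$-th derivatives of the other two terms are at most $C|z|^{3-j}/r\le Cr^{2-j}$.

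(b) By symmetry, all first derivatives of $g$ vanish on the diagonal. Hence $|\partial^jg|\le Car^{-2}|z|^{2-j}$. Also $R_r\le Cr$, and $|\partial^iR_r|\le C|z|^{1-i}$ for $i\ge1$. Leibniz's rule gives $|\partial^j(R_rg)|\le Car^{1-j}$.

In both cases the function is $C^2$ across the diagonal, so these bounds hold for the weak derivatives.

(c) For a finitely supported scalar or Hilbert-valued measure $\lambda$, let $|\lambda|_r^2=\iint R_r\,d\lambda\cdot d\lambda$. This is the dual norm of $\mathcal H_r$. Multiplication by a Hilbert-valued function $g\preceq1$, and the inner product with it, are bounded for this norm uniformly in $r$. Indeed, after extending $g$, they are bounded on the rescaled spaces $L^2$ and $H^2$, hence on $H^{3/2}$ by interpolation and on its dual.

Since $\lambda=u\cdot(u\lambda)$, we get $|\lambda|_r\le C|u\lambda|_r$. We also get $|A\lambda|_r\le C|\lambda|_r$. The quadratic form of $R_r+\Theta_r$ equals

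$$|u\lambda|_r^2-v_r|A\lambda|_r^2+\tfrac12\iint R_r^2J\,d\lambda\,d\lambda .$$

The last term is nonnegative by Schur's product theorem, and $v_r\to0$. ∎

Part (b) also holds when $g$ depends on further variables, by applying it to each derivative in those variables.

For small $r$ and $r$-tame $f$, let $\mathcal N_{r,f}$ be the Gaussian law with mean $F_r(f)$ and covariance $R_r+\Theta_r$. Its mean lies in $\mathcal H_r$, the kernel $\Theta_r$ lies in $\mathcal H_r^{\otimes2}$, and $R_r+\Theta_r\ge cR_r$. By the Feldman–Hájek theorem, $\mathcal N_{r,f}$ is equivalent to $N(0,R_r)$. So is $\mu$, which is a mixture of the laws $N(W_r,R_r)$. Hence

$$\mathcal N_{r,f}\sim\mu.\tag{12}$$

The mean and $\Theta_r$ depend continuously on $f\in C^{2n_0}$ in the norms $\|\cdot\|_r$. Thus $f\mapsto\mathcal N_{r,f}$ is continuous in total variation.

### S4.3 The total variation estimate

Fix $\delta>0$. Let $\mathcal G_r$ be the open set of $f\in C^{2n_0}(\mathbf C,E)$ such that $\operatorname{dist}(f(\mathbf C),O^c)>\delta$ and $\|\partial^jf\|_\infty<r^{\beta-j}$ for $1\le j\le2n_0$.

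**Lemma 3.** *As $r\to0$,*

$$\sup_{f\in\mathcal G_r}\big\|\operatorname{Law}\big(F(f+X-X_r)\big)-\mathcal N_{r,f}\big\|_{TV}\to0 .$$

*Proof.* Let $f_s=f+X_s-X_r$, with $s$ decreasing from $r$. Stop when $\|X_s-X_r\|_\infty$ reaches $\delta$, or when $\|\partial^j(X_s-X_r)\|_\infty$ reaches $s^{\beta-j}$ for some $1\le j\le2n_0$. Until then $f_s$ is $s$-tame. The probability $\pi_r$ of stopping at a positive scale does not depend on $f$, and it tends to zero by (5).

Fix a finite set of sites, and a function $\varphi$ of the values at these sites, with bounded derivatives of all orders and $|\varphi|\le1$. Let $\Psi(z,V)$ be the integral of $\varphi$ against $N(z,V)$. Then $\partial_V\Psi=\frac12\nabla_z^2\Psi$. If $V\ge cR_s$, Gaussian integration by parts and the Cauchy–Schwarz inequality give

$$|\langle\nabla_z^q\Psi,B\rangle|\le\sqrt{q!}\;\big|(V^{-1/2})^{\otimes q}B\big|\le C\|B\|_s.\tag{13}$$

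The constant does not depend on the sites, because restriction is a contraction of reproducing kernel spaces.

The process $Z_s=F_s(f_s)$ is a martingale with bracket $k_s(1+\Gamma_s)|ds|$. Let $V_s=R_s+\Theta_s$, with $\Theta_s$ evaluated along $f_s$. By Itô's formula, $\Psi(Z_s,V_s)$ has drift

$$\tfrac12\langle\nabla_z^2\Psi,B_2\rangle+\tfrac12\langle\nabla_z^3\Psi,B_3\rangle+\tfrac18\langle\nabla_z^4\Psi,B_4\rangle .$$

Here $B_2$ is the drift of $\langle Z\rangle+V$, and $B_3,B_4$ are the densities of the brackets $\langle\Theta,Z\rangle$ and $\langle\Theta,\Theta\rangle$. As $s\to0$, we have $V_s\to0$ and $Z_s\to F(f+X-X_r)$. By (13), the integrals of $\varphi$ under the two laws differ by at most

$$2\pi_r+C\int_0^r\sup_{f_s\ s\text{-tame}}\big(\|B_2\|_s+\|B_3\|_s+\|B_4\|_s\big)\,ds .$$

This bound is uniform in $\varphi$ and in the sites. It therefore suffices to show that the integrand is integrable at zero.

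*The case $\alpha>d/2$.* Here $B_3=B_4=0$ and $B_2=k_s\Gamma_s=\mathcal O_s(s^{\alpha-1+2\beta})$. By (9), $\|B_2\|_s\le Cs^{2\beta-1-d/2}$, which is integrable.

*The critical case: $B_2$.* The generator of $(p_1,p_2)$ is

$$\mathcal L=\tfrac12k_s(0)(\Delta_1+\Delta_2)+k_sD_1\cdot D_2,$$

so $\mathcal L\Gamma=k_s(0)(\Lambda-J)+k_sJ$. As $s$ decreases, $R_s$ changes at rate $-k_s$, and $Q_s$ at rate $-k_sR_s+k_s(0)R_s+v_sk_s$. When these contributions are added, the terms in $R_sJ$ cancel and leave

$$B_2=k_s(\Gamma_s-\Gamma+v_sJ)+k_s(0)R_s\Lambda+Q_s\mathcal LJ .$$

By (11) and Lemma 2, this is $\mathcal O_s(s^{1+2\beta})$. So $\|B_2\|_s\le Cs^{2\beta-1}$.

*The critical case: $B_3$.* Let $u'=DF_s(p_3)$. Then $B_3=R_sg+Q_sg'$, where

$$g=\sum_{i=1,2}k_s(x_i-x_3)\,D_i\Gamma\cdot u',$$

and $g'\preceq1$ is the same expression with $J$ in place of $\Gamma$. By (1) and (10), and since $DF_s-DF=O(s)$ with its derivatives,

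$$D_1\Gamma\cdot u'=u_2\cdot A_1u'=(u_2-u_1)\cdot A_1(u'-u_1)\preceq s^{2\beta}.$$

The function $g$ is symmetric in $(x_1,x_2)$ and vanishes for $x_1=x_2$. The factors $k_s$ give Gaussian decay in $x_3$. Lemma 2 yields $B_3=\mathcal O_s(s^{1+2\beta})$, so $\|B_3\|_s\le Cs^{2\beta-3/2}$.

*The critical case: $B_4$.* We have

$$B_4=\sum_{i=1,2}\ \sum_{j=3,4}k_s(x_i-x_j)\,D_i\Theta_s(x_1,x_2)\cdot D_j\Theta_s(x_3,x_4).$$

Expand each $\Theta_s$ as $R_s\Gamma+Q_sJ$. Note that $D_1\Gamma=A_1(u_2-u_1)\preceq s^\beta$. After summation over $i$ and $j$, the coefficient of each factor $R_s$ is symmetric in the corresponding pair of sites and vanishes on its diagonal. Applying Lemma 2 in each pair gives $B_4=\mathcal O_s((s^{1+\beta}+s^2)^2)$. So $\|B_4\|_s\le Cs^{2\beta-1}$.

All three bounds are integrable because $\beta>1/4$. ∎

### S4.4 End of the proof

Fix $f_0\in\mathcal U$ and localize near $f_0(\mathbf C)$. Choose $\delta$ so that $\operatorname{dist}(f_0(\mathbf C),O^c)>3\delta$ and the uniform ball of radius $3\delta$ about $f_0$ lies in $\mathcal U$.

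*Absolute continuity.* Let $\mu(\mathcal A)=0$. On $\{\|X-f_0\|_\infty<\delta\}$, (5) shows that $X_r\in\mathcal G_r$ for small $r$. By Lemma 3 and (12), $\mathbb P[F(X)\in\mathcal A|\mathcal F_r]\to0$ on this event. Lévy's zero-one law gives $F(X)\notin\mathcal A$ a.s. on it. Countably many such balls cover $\mathcal U$.

*The converse.* Suppose that $\mathbb P[F(X)\in\mathcal A,X\in\mathcal U]=0$. Condition on $X_r=f$. Lemma 3 and $\mathbb P[\|X-X_r\|_\infty\ge\delta]\to0$ give numbers $\epsilon_r\to0$ such that

$$\mathcal N_{r,f}(\mathcal A)\le\epsilon_r\qquad\text{for }f\in\mathcal G_r\text{ with }\|f-f_0\|_\infty<2\delta.\tag{14}$$

At first this holds for almost every such $f$ under the law of $X_r$. It holds for all of them by full support and continuity in total variation.

We now choose $f$ so that $F_r(f)=W_r$. Take $a_0>0$ with $a_0\|\Sigma\|^{1/2}<\delta$. Take a $C^\infty$ function $f_1$ with $\|f_1-f_0\|_\infty<\delta$ and $\|F(f_1)-F(f_0)\|_\infty<a_0/4$. Put $\mathbf n=\Sigma\nabla F(f_1)$.

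The gradient $\nabla F$ is constant along the flow of $\Sigma\nabla F$, because $\nabla^2F\,\Sigma\nabla F=\frac12\nabla[F,F]=0$. Hence, for $|a|\le a_0$,

$$u(f_1+a\mathbf n)=u(f_1),\qquad F(f_1+a\mathbf n)=F(f_1)+a.\tag{15}$$

So $F(\mathcal U)$ contains the open ball $\mathcal V$ of radius $a_0/4$ about $F(f_0)$. This proves that $F(\mathcal U)$ is open.

We have $F_r-F=O(v_r)$ with its derivatives. For small $r$ and $|y-F(f_0(x))|<a_0/2$, the equation

$$F_r(f_1(x)+a\mathbf n(x))=y$$

therefore has a unique solution $a=a_r(x,y)\in(-a_0,a_0)$, and the derivatives of $a_r$ are bounded uniformly in $r$. On $\{W\in\mathcal V\}$ put $f^r=f_1+a_r(\cdot,W_r)\mathbf n$. By (5) applied to $W$, a.s. for small $r$, this function satisfies the conditions in (14), and $F_r(f^r)=W_r$.

Let $\mu_r=N(W_r,R_r)$, the conditional law of $W$ given $(W_s)_{s\geq r}$. If $\alpha>d/2$, then $\mu_r=\mathcal N_{r,f^r}$.

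In the critical case, (15) shows that $\Gamma$ takes the same values along $f^r$ as along the fixed smooth function $f_1$. Hence $\Gamma\preceq r^2$. By Lemma 2 and (9), $\Theta_r=\mathcal O_r(r^2)$ and $\|\Theta_r\|_r\le C$. With Lemma 2(c), this bounds the relative entropy of $\mu_r$ with respect to $\mathcal N_{r,f^r}$ by $C\|\Theta_r\|_r^2\le C$.

In both cases, the entropy inequality and (14) give

$$\mu_r(\mathcal A)\le\frac{C+\log2}{\log(1/\epsilon_r)}\to0\qquad\text{a.s. on }\{W\in\mathcal V\}.$$

Lévy's zero-one law yields $\mu(\mathcal A\cap\mathcal V)=0$. Countably many such balls $\mathcal V$ cover $F(\mathcal U)$. ∎

## S5 Proofs of Theorems 3 and 4

Let $E$ be the Sobolev space $H^n(\mathbf T)$, and let $X(x)=G(x,\cdot)$. Its operator $\Sigma$ is injective by Section 2.2. The set $O$ of regular functions is open. By the implicit function theorem, the maps $\tau(p)$ and $p^{(j)}(\tau(p))$ are smooth on $O$ when $n$ is large enough in terms of $j$ and $d$. Each step below involves finitely many $j$, and we choose $n$ accordingly.

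Let $F(p)=\max p=p(\tau)$. Its differential is evaluation at $\tau$, so $[F,F]=\rho(0)=1$. Thus $F$ is eikonal and $M=F(X)$.

### S5.1 Reconstruction at one site

We work on the open set $O'\subset O$ where $p'''(\tau)\ne0$, and let $\varepsilon$ be the sign of $p'''(\tau)$. Put

$$g_j(p)=\varepsilon^jp^{(j)}(\tau),\qquad\rho_j=\rho^{(j)}(0).$$

Then $g_0=F$, $g_1=0$ and $g_2<0<g_3$. Also $\rho_2=-1$, and $\rho_j=0$ for odd $j$.

Let $\ell_j$ be the linear form $\phi\mapsto\varepsilon^j\phi^{(j)}(\tau)$. Under $\Sigma$, the covariance of $\ell_i$ and $\ell_j$ is $(-1)^j\rho_{i+j}$. Differentiating $p'(\tau)=0$ gives $d\tau=-\varepsilon\ell_1/g_2$. Hence

$$dg_j=\ell_j-\frac{g_{j+1}}{g_2}\,\ell_1,\qquad d^2F=-\frac{\ell_1\otimes\ell_1}{g_2}.$$

So $A$ has rank one, with eigenvalue $-1/g_2$. For $j\ge2$ we also obtain

$$[g_0,g_j]=\rho_j,\qquad\psi_j:=g_2^2\,[g_2,g_j]=\rho_{j+2}\,g_2^2+\rho_{j+1}\,g_2g_3+g_3g_{j+1}.\tag{16}$$

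Apply the derivation $[g_0,\cdot\,]$ to $\psi_j$. The two terms in $\rho_{j+1}g_3$ cancel, leaving

$$[g_0,\psi_j]=-2\rho_{j+2}\,g_2.\tag{17}$$

Assume that $(d,\alpha)$ is transparent, and work on $\{X(\mathbf B)\subset O'\}$. Say that a function $g$ is *known* if $M|_{\mathbf B}$ determines $g(X)|_{\mathbf B}$. By Proposition 2, brackets of known smooth functions are known. By Theorem 1, $\operatorname{tr}A^4=g_2^{-4}$ is known, and hence so is $g_2$.

Suppose that $g_0,\dots,g_j$ and $\rho_0,\dots,\rho_{j+1}$ are known, as is the case for $j=2$. Then $\psi_j$ is known, (17) gives $\rho_{j+2}$, and (16) gives $g_3g_{j+1}$. For $j=2$ this uses $\rho_3=0$, and it yields $g_3^2$ and thus $g_3$. For $j\ge3$ we divide by $g_3$. By induction, all $g_j$ and all $\rho_j$ are known.

If $G(x,\cdot)$ is regular, then a.s. $X(\mathbf B)\subset O'$ for all small cubes $\mathbf B\ni x$. Running the procedure on a shrinking sequence of such cubes gives every $g_j(X(x))$ and every $\rho_j$. These are the derivatives at zero of $t\mapsto G(x,\tau_x+\varepsilon_xt)$ and of $\rho$.

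Finally, $\operatorname{Var}\partial_t^jG(x,t)=K(x,x)|\rho_{2j}|\le C^{j+1}(j!)^2$, so $G(x,\cdot)$ is a.s. real analytic. Both functions are therefore determined.

The argument is unchanged if a smooth function of $x$ is added to $G$, since $X$ may have a smooth mean.

### S5.2 Alignment of the sites

In the periodic case, $T$ is the least period of $\rho$ and is now known. Write

$$G(x,t)=\sum_{l\in\mathbf Z}\hat\rho_l^{1/2}\,\xi_l(x)\,e^{2\pi\mathrm ilt/T}.$$

The $\xi_l$, $l\ge1$, are i.i.d. complex Gaussian fields with $\mathbb E\xi_l(x)\overline{\xi_l(y)}=K(x,y)$ and $\mathbb E\xi_l(x)\xi_l(y)=0$. For fixed $x,y$, a.s. for all $\theta\in[0,2\pi)$ simultaneously,

$$\frac1n\sum_{l=1}^n\xi_l(x)\overline{\xi_l(y)}e^{\mathrm il\theta}\to K(x,y)1_{\theta=0},\qquad\frac1n\sum_{l=1}^n\xi_l(x)\xi_l(y)e^{\mathrm il\theta}\to0.\tag{18}$$

Indeed, after centering, each sum is a trigonometric polynomial $P_n$ of degree $n$ with $\mathbb E|P_n(\theta)|^8\le Cn^4$. Nikolskii's inequality $\|P_n\|_\infty^8\le Cn\|P_n\|_{L^8}^8$ and the Borel–Cantelli lemma give $\|P_n\|_\infty=o(n)$.

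By S5.1 we know the paths at $x$ and at $y$, each up to its own shift and reversal. Apply an arbitrary shift or reversal to the second path, and form the empirical covariance of the normalized Fourier coefficients of the two paths. By (18), exactly one choice gives a nonzero limit, namely $t\mapsto G(y,\tau_x+\varepsilon_xt)$. We do this for all rational $y$ and extend by continuity. This completes the proof of Theorem 3(a).

### S5.3 Proof of Theorem 3(b)

Apply Theorem 2 with $\mathcal U=\mathcal C(\mathbf C,O)$, for which $\{X\in\mathcal U\}=\mathcal R$. Adding a constant to a regular function preserves regularity, so $F(\mathcal U)=\mathcal C(\mathbf C)$. This gives $\mathbb P[\mathcal R]>0$ and the equivalence.

Let $(\mathcal U_i)$ be a countable base of open sets of $\mathcal U$. The set

$$\{z\in F(\mathcal U_i):\mathbb P[X\in\mathcal U_i\,|\,M=z]=0\}$$

is null for $\mathbb P[M\in\cdot\,,X\in\mathcal U_i]$. By Theorem 2 it is $\mu$-null, so $M$ a.s. avoids it on $\mathcal R$. Hence, a.s. on $\mathcal R$, the conditional law charges every $\mathcal U_i$ that contains a field with block maxima $M$. ∎

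### S5.4 Proof of Theorem 4

Put $Y=e^{M-b}$. Since $\mathbb E\sup_{\mathbf C}Y<\infty$, only finitely many storms exceed any positive level on $\mathbf C$.

(a) At a fixed site $x$ the largest storm $i$ is a.s. unique. So $\log\eta^*=\log U_i+M_i-b$ near $x$. The filters annihilate constants, and S5.1 applies a.s. to all the fields $G_i-b$ at once. It returns $\rho$ and the profile $\log U_i+G_i(x,\cdot)-b(x)$, up to shift and reversal.

For two different storms, the averages in (18) tend to zero for all $\theta$, by the same moment bound. For the same storm, one limit is $K(x,y)>0$. This decides whether two sites share a storm.

Since $\rho$ is determined, the laws $P_\rho$ are pairwise orthogonal. Under each of them, the procedure of Theorem 1 returns $g_2^{-4}>0$ at $x$. Under $P_0$, the logarithm of the field is locally a copy of $W$ plus a smooth function and a constant, so the procedure returns $0$. Thus $P_0$ is orthogonal to every $P_\rho$.

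(b) For a positive continuous function $f$, let $\pi(f)=\mathbb P[\eta^*<f\text{ on }\mathbf C]$. Then $\pi(f)\ge\exp(-2\,\mathbb E\sup_{\mathbf C}(Y/f))>0$. Apply the Slivnyak–Mecke formula to the event that one storm strictly dominates all others on $\mathbf C$. For every Borel set $\mathcal A$ it gives

$$\mathbb P[\log\eta^*\in\mathcal A]\ge\int_0^\infty\mathbb E\big[1_{\mathcal A}(\log y+M-b)\,\pi(yY)\big]\,y^{-2}dy .$$

If the left side vanishes, then $\mathbb P[\log y+M-b\in\mathcal A]=0$ for some $y$. By Theorem 3(b), and because smooth shifts preserve the null sets of $\mu$, we get $\mu(\mathcal A)=0$.

So $\mu$ is absolutely continuous with respect to the law of $\log\eta^*$, for every $\rho$. The same argument, with $W$ in place of $M$, applies to $\log\eta^0$. Two laws that both dominate $\mu$ cannot be orthogonal. ∎
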